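# Sparsistent Learning of Varying-coefficient Models with Asynchronous Changes and a Drifting Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a regression coefficient stay constant before one can tell whether it is zero, when the other coefficients change on schedules of their own? We answer this question for piecewise constant varying-coefficient models with one Gaussian observation per time point. The coefficient vectors are $s$-sparse and of bounded norm, their non-zero entries have size at least $\kappa$, and no minimum jump size is assumed. The design covariance is well conditioned, unknown, and free to change with time. For $s\le\kappa^{-2}$ we show that the critical lifetime of a coefficient is
$$\kappa^{-2}+s\kappa^{-2/3},$$
up to logarithmic factors in the upper bound and an arbitrarily small power of $\kappa$ in the lower bound. Above this lifetime, a polynomial-time procedure recovers the zero pattern of every coefficient away from that coefficient's own jumps. Below it, no procedure does so reliably. For $s$ coefficients of size $s^{-1/2}$ the lifetime scales as $s^{4/3}$, whereas the static sample size scales as $s$. The same law governs neighborhood selection at a node of a well-conditioned Gaussian graphical model whose remaining edges evolve arbitrarily.

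## 1 Introduction

We observe pairs $(X_t,Y_t)\in\mathbb R^p\times\mathbb R$ with
$$Y_t=X_t'\beta(t)+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$
where the $X_t\sim N(0,\Sigma_t)$ and $\epsilon_t\sim N(0,1)$ are all independent. When both the values and the support of $\beta(t)$ depend on time, (1) is a varying-coefficient varying-structure (VCVS) model. Kolar, Song and Xing [6] studied the recovery of its changing zero pattern when $\beta$ is piecewise constant. Their procedure locates the jump points and then runs the Lasso between consecutive ones.

Two features of that work lead to our question. First, it allows any number of covariates to change at a jump point, so each coefficient may have its own partition of time. Second, its application to evolving graphs regresses one node on the others, whose own neighborhoods change on different partitions. The design then has an unknown covariance that drifts.

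With these features, the natural measure of sample size is the *lifetime* $\Delta$, the shortest time for which a single coefficient keeps a value. If $s$ coefficients take turns to change, the whole vector is constant only for $\Delta/s$ steps. Detecting a coefficient of size $\kappa$ takes $\kappa^{-2}$ observations, so selection segment by segment needs $\Delta\gtrsim s\kappa^{-2}$. In a static model with $s\le\kappa^{-2}$, about $\kappa^{-2}\log p$ observations suffice [15]. One might hope that this lifetime is also enough in (1).

We show that the truth lies between the two. Under assumptions A1–A3 below, and up to the factors stated in the abstract, the critical lifetime is $\kappa^{-2}+s\kappa^{-2/3}$. Changes in the other coefficients are thus harmless up to $s\approx\kappa^{-4/3}$, and carry a polynomial cost beyond that point. The lower bound uses jumps smaller than $\kappa$, which our model permits.

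Earlier guarantees for high-dimensional regression with structural changes rest on the spacing between *any* two jumps. For example, [10] requires this spacing, multiplied by the squared jump size, to exceed $s\log(np)$; see also [11, 16], and [7] for graphs. The methods of [3, 4] allow dense coefficients, but they also work with common segments. We know of no earlier rate stated in terms of individual lifetimes under a drifting design. The closest static result is that of Cai and Guo [1], who quantify the cost of an unknown covariance for inference on one coefficient. Their lower bound hides the *identities* of weak covariates. In ours the nuisance covariates are known, and what is hidden is when and by how much their coefficients move.

We borrow several ideas. Weights that approximately balance nuisance covariates are due to [5, 17]. Repeating the Lasso with previously found variables left unpenalized appears in [13, 18]. Graded meshes are classical in approximation theory [12]. Lower bounds by moment matching go back to [2, 9], and [8, 14] show that an unknown covariance can conceal a regression functional when the dimension exceeds the sample size.

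## 2 Preliminaries

Fix $M>1$, let $0<\kappa\le1$ and $s\ge 1$, and put $\ell=\lceil\log_2(np)\rceil$. Unmarked norms are Euclidean for vectors and operator norms for matrices. The sequences $\Sigma_t$ and $\beta(t)$ are deterministic and unknown.

**A1:** Every $\Sigma_t$ has its eigenvalues in $[1/M,M]$.

**A2:** For every $t$, $\|\beta(t)\|_0\le s$ and $\|\beta(t)\|\le M$, and the non-zero entries of $\beta(t)$ have absolute value at least $\kappa$.

**A3:** For every $j$, each maximal interval on which $\beta_j$ is constant contains at least $\Delta$ time points.

A2 allows at most $M^2\kappa^{-2}$ non-zero entries, so $s\le\kappa^{-2}$ is the whole range of interest up to a constant. A3 places no restriction on the relative positions of jumps in different coefficients.

Call a pair $(j,t)$ *interior* if $\beta_j$ is constant on the time points within distance $\Delta/4$ of $t$. An estimator *recovers the structure* if it decides correctly whether $\beta_j(t)=0$ at all interior pairs simultaneously.

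Our procedure surrounds each estimated jump by a mesh. We say that $f\in\mathbb R^N$ *jumps only at* $\tau\in\{0,\dots,N\}$ if it is constant on $(0,\tau]$ and on $(\tau,N]$. For $L\ge1$, the *graded mesh around* $\hat\tau$ cuts $(0,N]$ at those of the points
$$c,\quad c\pm\lfloor(1+1/L)^i\rfloor,\qquad c\in\{0,\hat\tau,N\},\quad i=0,1,\dots$$
that lie in $[0,N]$. For $N<n$ it has at most $10L\ell$ cells.

**Lemma 1** *Let $f$ jump only at $\tau$, by an amount $a$, and let $g$ jump only at $\hat\tau$. There is an interval $I$, possibly empty, and a function $\delta=\pm a1_I$ such that $f-\delta$ is constant on the cells of the graded mesh around $\hat\tau$ and*
$$\|\delta\|^2\le 2\|f-g\|^2/L.$$

A pilot estimate thus yields a linear space that approximates $f$ about $L$ times better, in squared error, than the pilot does. This holds even if the jump is too small to be detected.

## 3 A three-step procedure for estimating asynchronous structures

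The procedure takes $s,\kappa,\Delta$ and $M$ as inputs. It uses integer constants $K,C_1,C_2,C_3$ that depend only on $M$. Set
$$R=2\ell+2,\qquad N=\Big\lfloor\frac{\Delta}{4R}\Big\rfloor,\qquad \bar s=6s\ell^2,\qquad L=\frac{N}{40K\bar s\ell}.$$

Cover $\{1,\dots,n\}$ by consecutive *windows* $I_1,I_2,\dots$ of length $RN$, shifting the last one left so that it ends at $n$. Split time into $R$ *folds* according to the residue modulo $R$. Each fold has $N$ observations in each window. We relabel them $1,\dots,N$ and write $x_j\in\mathbb R^N$ for the column of covariate $j$. Products of vectors, such as $x_j1_I$, are entrywise.

Each window $I_k$ keeps a set $B=B_k$ of covariates, initially empty. Every execution of a step below uses a new fold and is carried out in all windows.

1. **Dating.** Split $1,\dots,N$ into blocks of length between $m$ and $2m$, where $m=C_1\bar s\ell$. In each block, regress $Y$ on the covariates in $B$. For $j\in B$ this gives a blockwise constant function $z_j\in\mathbb R^N$. Let $g_j$ be its least squares fit among functions that jump only at one block boundary, and give $j$ the graded mesh around that boundary. The *mesh regressors* of $j$ are the vectors $x_j1_D$, where $D$ ranges over the cells.

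2. **Screening.** Split $1,\dots,N$ into $K$ intervals $J$ of length between $N/(2K)$ and $2N/K$. On each $J$, let $Q$ be the projection orthogonal to all mesh regressors of $B$, and compute
$$\hat\theta_J\in\arg\min_\theta\ \tfrac12\|Q(Y_J-X_{J,B^c}\theta)\|^2+C_2\sqrt{\ell|J|}\,\|\theta\|_1.\tag{2}$$
Let $T_k$ index the $2s$ entries of $K^{-1}\sum_J\hat\theta_J$ that are largest in absolute value, or all entries if there are fewer. Simultaneously replace every $B_k$ by $\bigcup_{|k'-k|\le1}(B_{k'}\cup T_{k'})$.

3. **Balancing.** For each covariate $v$, find the shortest $w\in\mathbb R^N$ that is orthogonal to the mesh regressors of $B\setminus\{v\}$ and satisfies
$$\langle w,x_v\rangle=1,\qquad |\langle w,x_j1_I\rangle|\le \frac{C_3\ell\sqrt{|I|}}{N}\quad\text{for all }j\ne v\text{ and all intervals }I.\tag{3}$$
Estimate $\beta_v$ on the window by $\langle w,Y\rangle$, or by $0$ if no such $w$ exists.

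We alternate steps 1 and 2 for $\ell$ rounds, run step 1 once more, and finish with step 3. Let $\hat\beta_j(t)$ be the estimate from a window containing $t$. We declare $\beta_j(t)$ non-zero if $|\hat\beta_j(t)|>\kappa/2$.

Throughout, $|B_k|\le2s\sum_{i=1}^{\ell}(2i+1)\le\bar s$, so a window has at most $N/(4K)$ mesh regressors. Every step consists of polynomially many least squares problems or convex quadratic programs of polynomial size.

## 4 Theoretical analysis

All proofs are in the Appendix.

### 4.1 A sufficient lifetime

**Theorem 1** *There are constants $C_0,C,C'$, depending only on $M$, with the following property. Under A1–A3, if $\Delta\ge C_0(\ell^2\kappa^{-2}+\ell^4s)$, then with probability at least $1-1/(np)$ every interior pair satisfies*
$$|\hat\beta_j(t)-\beta_j(t)|\le C\left[\Big(\frac{\ell^2}{\Delta}\Big)^{1/2}+\Big(\frac{\ell^4s}{\Delta}\Big)^{3/2}\right].\tag{4}$$
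*In particular, the procedure recovers the structure with this probability whenever*
$$\Delta\ge C'\big(\ell^2\kappa^{-2}+\ell^4s\kappa^{-2/3}\big).\tag{5}$$

**Remark:** Ignoring logarithms, the exponent arises as follows. Dating $s$ jumps leaves a total squared error of order $s$. We can afford $L\approx\Delta/s$ regressors per covariate, which by Lemma 1 reduces this error to $s^2/\Delta$. The remainder lives on $O(s)$ intervals, so (3) leaves a bias of $\Delta^{-1}\sqrt s\sqrt{s^2/\Delta}=(s/\Delta)^{3/2}$.

### 4.2 A necessary lifetime

**Theorem 2** *Fix $M>1$ and $\eta\in(0,1)$. There is $\kappa_0>0$ such that the following holds whenever $\kappa\le\kappa_0$, $s\le\min(p,\kappa^{-2})$, $n\ge6\Delta$ and*
$$\Delta\le\max\big\{\kappa^{-2}/10,\ s\kappa^{-2/3+\eta}\big\}.\tag{6}$$

*(a) Every estimator fails to recover the structure with probability at least $1/3$ in some model satisfying A1–A3.*

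*(b) Suppose the $X_t$ are i.i.d. $N(0,I_p)$. With probability at least $0.99$, the realized design is such that every estimator fails, with conditional probability at least $1/3$, for some $\beta$ satisfying A2–A3. Here $\beta$ may depend on the realized design.*

Let $s=\kappa^{-\gamma}$ with $0\le\gamma\le2$, and let $n\ge 6\Delta$ and $p\ge s$ be polynomial in $1/\kappa$. Theorems 1 and 2(a) then identify the critical lifetime as
$$\kappa^{-\max\{2,\ \gamma+2/3\}+o(1)}.$$

Part (a) holds for $M$ arbitrarily close to one, so a slight drift suffices. It matters that the drift is unknown. If the $\Sigma_t$ were given, one could average $(\Sigma_t^{-1}X_t)_jY_t$ over a window, and Bernstein's inequality would give recovery once $\Delta\ge C\ell\kappa^{-2}$.

Part (b) concerns guarantees that hold for all $\beta$ once the design matrix meets a deterministic condition, such as a sparse eigenvalue bound. No condition met by typical Gaussian matrices can yield such a guarantee in the range (6).

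The proof has three ideas. On a stretch of time much shorter than $s$, the effect of one covariate can be reproduced by a combination of the others. This combination changes far too often to satisfy A3, but it can be imitated by tilting the distribution of a single jump in each coefficient. The imitation leaves a smaller error, which is passed to a fresh group of covariates, and so on until it is negligible.

## 5 Application to Time-varying Neighborhood Selection

Let $Z_t\sim N(0,\Theta_t^{-1})$ be independent vectors in $\mathbb R^{p+1}$, where each $\Theta_t$ has eigenvalues in $[1/M,M]$. Fix a node $u$ with $(\Theta_t)_{uu}=1$ and degree at most $s$. Suppose that each weight $(\Theta_t)_{uj}$, $j\neq u$, is zero or of size at least $\kappa$, and keeps each value for at least $\Delta$ steps. The rest of the graph may change arbitrarily at every step.

**Corollary 1** *Under (5), the neighborhood of $u$ is recovered at all interior pairs in polynomial time, with probability at least $1-1/(np)$. If $M\ge18$ and the parameters satisfy the conditions of Theorem 2 for $M=2$, every estimator fails with probability at least $1/3$ on some such graph, even one in which all degrees are at most $s$.*

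This gives the critical lifetime in the situation depicted in Figure 1 of [6], where one neighborhood is piecewise constant and the graph around it is not. The lower bound uses short-lived edges away from $u$. It does not apply when every edge of the graph is required to have lifetime $\Delta$.

## 6 Discussion

Under A1–A3, structure recovery does not require a stretch of time on which the model is static. It does require more than the static sample size once $s$ exceeds $\kappa^{-4/3}$ by a polynomial factor, and we have determined the exponent of this cost.

We have not optimized the logarithms in (5), and the procedure is not adaptive to $s$ or $\Delta$. Our results do not cover coefficient vectors of unbounded norm. Finally, if every jump is required to have size at least $\kappa$, Theorem 1 still applies, but our lower bound does not.

## References

[1] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.

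[2] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[3] H. Cho, T. Kley and H. Li. Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

[4] F. Gao and T. Wang. Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.

[5] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 2014.

[6] M. Kolar, L. Song and E. P. Xing. Sparsistent learning of varying-coefficient models with structural changes. *NIPS*, 2009.

[7] M. Kolar and E. P. Xing. Estimating networks with jumps. *Electron. J. Stat.*, 2012.

[8] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[9] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

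[10] W. Li, D. Wang and A. Rinaldo. Divide and conquer dynamic programming: an almost linear time change point detection methodology in high dimensions. *ICML*, 2023.

[11] A. Rinaldo, D. Wang, Q. Wen, R. Willett and Y. Yu. Localizing changes in high-dimensional regression models. *AISTATS*, 2021.

[12] C. Schwab. *p- and hp-Finite Element Methods*. Oxford University Press, 1998.

[13] N. Vaswani and W. Lu. Modified-CS: modifying compressive sensing for problems with partially known support. *IEEE Trans. Signal Process.*, 2010.

[14] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

[15] M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory*, 2009.

[16] H. Xu, D. Wang, Z. Zhao and Y. Yu. Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.*, 2024.

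[17] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 2014.

[18] T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 2013.

## Appendix A: The upper bound

Constants $c,C$ depend only on $M$. We choose $C_1,C_2,C_3$ first, then $K$, then $C_0$. Until $K$ is fixed in A.3, $c$ and $C$ do not depend on it. The hypothesis of Theorem 1 gives
$$N\ge cC_0(\ell\kappa^{-2}+s\ell^3),\qquad L\ge cC_0/K.\tag{7}$$

"With high probability" (w.h.p.) means with failure probability at most $(np)^{-A}$, for a sufficiently large absolute constant $A$. We use polynomially many such events and take a union bound. Each step is analyzed conditionally on the earlier folds, so the sets and meshes it receives are fixed. For a trajectory $\delta$, write $\|\delta\|^2=\sum_{i,j}\delta_j(i)^2$.

In a given window, $\beta_j$ has at most one jump. Let $a_j$ be its size, and let $b_j$ be the maximum of $|\beta_j|$ on the window. Comparing the two ends of the window gives
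$$\|a\|\le2M,\qquad \|b\|^2\le2M^2,\qquad\|b\|_0\le2s,\qquad|a_j|\le2b_j.$$
The *missed energy* of the window is $u=\sum_{j\notin B}b_j^2$.

### A.1 Basic lemmas

**Proof of Lemma 1.** Let $d$ be the distance from $\tau$ to $\{0,\hat\tau,N\}$. If $d=0$, take $I$ empty. Otherwise $g$ is constant on $(\tau-d,\tau+d]$, where $f$ takes each of its two values $d$ times. Hence $\|f-g\|^2\ge a^2d/2$.

The least $i$ with $(1+1/L)^i\ge d$ satisfies $d\le\lfloor(1+1/L)^i\rfloor\le d+d/L$. So some cut point lies within $d/L$ of $\tau$. Moving the jump there changes $f$ by $\pm a$ on at most $d/L$ points. ∎

**Lemma 2** *Let $J$ be a set of at least $C\ell$ time points.*

*(i) If $\delta(i)$, $i\in J$, are fixed vectors of norm at most $2M$, then w.h.p. $\sum_{i\in J}(X_i'\delta(i))^2\le C(\|\delta\|^2+\ell)$.*

*(ii) Let $Q$ be an orthogonal projection of rank at least $|J|/2$ that depends only on $X_{J,B}$, and put $H=QX_{J,B^c}$. Then w.h.p. the columns of $H$ have norm at most $C\sqrt{|J|}$, and*
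$$\|Hz\|\ge c\sqrt{|J|}\,\|z\|-C\sqrt\ell\,\|z\|_1\qquad\text{for all }z.$$

**Proof.** Part (i) is Bernstein's inequality for a weighted sum of independent $\chi^2_1$ variables with bounded weights.

For (ii), fix a unit vector $z$. Given $X_{J,B}$, the vector $X_{J,B^c}z$ is Gaussian with covariance at least $I/M$. Anderson's inequality gives
$$\mathbb P\big(\|Hz\|^2\le |J|/(4M)\big)\le\mathbb P\big(\chi^2_{\lceil|J|/2\rceil}\le|J|/4\big)\le e^{-c|J|}.$$
Also $\|Hz\|^2\le\|X_{J,B^c}z\|^2\le4M|J|$, except with probability $e^{-c|J|}$. A union bound over supports and nets extends both bounds, with other constants, to all $k$-sparse unit vectors, where $k=\lfloor c|J|/\ell\rfloor\ge 1$.

Split a general $z$ into groups of $k$ coordinates in decreasing order of magnitude. The norms of all groups after the first sum to at most $\|z\|_1/\sqrt k$. The triangle inequality finishes the proof. ∎

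### A.2 Dating

**Lemma 3** *W.h.p. the meshes from step 1 have the following property on every fold. For each $j\in B$ there is $\delta_j=\pm a_j1_{D_j}$, with $D_j$ a possibly empty interval, such that $\beta_j-\delta_j$ is constant on the cells of $j$, and*
$$\sum_{j\in B}\|\delta_j\|^2\le C(\bar s\ell+Nu)/L.$$

**Proof.** On the fold used in step 1, define $\bar\beta$ by freezing $\beta_B$ at the first time of each block and setting the other coordinates to zero. Then $\|\beta-\bar\beta\|^2\le2m\|a\|^2+Nu$. By Lemma 2(i), the vector $e_i=X_i'(\beta(i)-\bar\beta(i))$ satisfies $\|e\|^2\le C(\bar s\ell+Nu)$.

Apply Lemma 2(ii) with $Q=I$ and no conditioning covariates. For $C_1$ large, the design on $B$ in each block has least singular value at least $c\sqrt m$. Therefore $z_j=\bar\beta_j+\rho_j+\nu_j$, where $\rho_j$ comes from $e$ and $\sum_j\|\rho_j\|^2\le C\|e\|^2$. Given the design, the block values of $\nu_j$ are independent centered Gaussians with variance at most $C/m$. So w.h.p. $|\langle\nu_j,1_I\rangle|\le C\sqrt{\ell|I|}$ for every union $I$ of consecutive blocks.

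The function $h=g_j-\bar\beta_j$ has at most three pieces. The least squares property gives
$$\|h\|^2\le2\langle h,\rho_j+\nu_j\rangle\le C\|h\|(\|\rho_j\|+\sqrt\ell).$$
Summing over $j$ yields $\sum_{j\in B}\|g_j-\beta_j\|^2\le C(\bar s\ell+Nu)$.

Passing to another fold moves each jump by at most one index. This changes the trajectory by at most $\|a\|\le2M$ in norm, so the same bound holds there. Now apply Lemma 1. ∎

### A.3 Screening

**Lemma 4** *Let $F=\bar s^2\ell^2/N+\ell$. After $\ell$ rounds, w.h.p. $Nu\le CF$ in every window.*

**Proof.** Consider one execution of step 2 in one window. Let $\theta_J$ be the value of $\beta_{B^c}$ at the first time of $J$. It has $q\le\min(s,u/\kappa^2)$ non-zero entries. On $J$, put $\delta^J_j=\delta_j$ for $j\in B$, and $\delta^J_j=\beta_j-\theta_{J,j}$ otherwise. With $e_{J,i}=X_i'\delta^J(i)$ and $H=QX_{J,B^c}$,
$$QY_J=H\theta_J+Qe_J+Q\epsilon_J.$$
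Each coefficient jumps in at most one $J$, and $\|\delta^J(i)\|\le\|a\|$. Lemmas 2(i) and 3 therefore give $\|e_J\|^2\le C|J|$ and
$$\sum_J\|e_J\|^2\le C\Big(\frac{\bar s\ell+Nu}{L}+\frac{Nu}{K}+K\ell\Big).\tag{8}$$

Let $\lambda=C_2\sqrt{\ell|J|}$ and $h=\hat\theta_J-\theta_J$. For $C_2$ large, w.h.p. $\|H'\epsilon_J\|_\infty\le\lambda/2$. Comparing the objective (2) at $\hat\theta_J$ and at $\theta_J$ gives
$$\tfrac14\|Hh\|^2+\tfrac\lambda2\|h\|_1\le W:=\|e_J\|^2+2\lambda\sqrt q\,\|h\|.$$
By Lemma 2(ii), $|J|\|h\|^2\le C(W+W^2/|J|)$. Moreover $W^2/|J|\le C\|e_J\|^2+C\ell q\|h\|^2$, and (7) lets us absorb the last term. Hence
$$|J|\,\|h\|^2\le C(\|e_J\|^2+\ell q).$$

Let $\hat\theta$ and $\theta$ be the averages of the $\hat\theta_J$ and the $\theta_J$. By (8),
$$\|\hat\theta-\theta\|^2\le E(u):=C\Big(\frac{\bar s\ell}{LN}+\frac{K\ell}N\Big)+Cu\Big(\frac1L+\frac1K+\frac{K\ell}{\kappa^2N}\Big).$$
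The vector $\theta$ is $2s$-sparse, so the best $2s$-term approximation of $\hat\theta$ is within $2\|\hat\theta-\theta\|$ of $\theta$. Thus $\sum_{j\notin B_k\cup T_k}\theta_j^2\le4E(u)$. Note that $\theta_j=\beta_j$ whenever $\beta_j$ is constant on the window.

Now let $j$ lie outside the updated $B_k$. The piece of $\beta_j$ on which the value $b_j$ is attained meets $I_k$. All pieces have length at least $4RN$, so this piece contains a whole window $I_{k'}$ with $|k'-k|\le1$. Also $j\notin B_{k'}\cup T_{k'}$. Hence, if $U$ is the largest missed energy over all windows, one round replaces $U$ by at most $12E(U)$.

Choose $K$ and then $C_0$ so large that $12E(U)\le U/2+CF/N$. This is possible by (7). Initially $U\le2M^2$, and $2^\ell\ge N$, which proves the claim. ∎

### A.4 Proof of Theorem 1

Work on the last fold of a window on which $\beta_v$ is constant. Every window containing $t$ has this property when $(v,t)$ is interior.

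We first exhibit a short feasible $w$. Write $x_v=\mu+g$, where $\mu$ is the conditional mean given the other columns. The vector $g$ is independent of those columns, and its entries are independent Gaussians with variances in $[1/M,M]$. Let $Q$ be the projection orthogonal to the mesh regressors of $B\setminus\{v\}$. It has rank at least $N/2$ and is independent of $g$. W.h.p.,
$$cN\le g'Qg\le CN,\qquad|g'Q\mu|\le C\sqrt{\ell N},$$
$$|\langle Qg,x_j1_I\rangle|\le C\sqrt\ell\,\|x_j1_I\|\le C\ell\sqrt{|I|}\qquad(j\ne v).$$
So $Qg/(g'Qx_v)$ is feasible for $C_3$ large, and the minimizer satisfies $\|w\|\le C/\sqrt N$.

Take $\delta_j$ from Lemma 3 for $j\in B$, and put $\delta_j=\beta_j$ otherwise. Lemmas 3 and 4 give $\|\delta\|^2\le CF$. The trajectory $\delta$ consists of at most $4s$ non-zero constant pieces. The equality constraints on $w$ give
$$\langle w,Y\rangle-\beta_v=\langle w,\epsilon\rangle+\sum_{j\ne v}\langle w,x_j\delta_j\rangle.$$
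Since $w$ is independent of the noise in this fold, the first term is w.h.p. at most $C\sqrt{\ell/N}$ in absolute value. By (3) and Cauchy–Schwarz over the pieces, the second is at most
$$\frac{C\ell\sqrt{sF}}N\le C\ell^4(s/N)^{3/2}+C\sqrt{\ell/N}.$$
Substituting $N\ge c\Delta/\ell$ proves (4). Under (5), the right side of (4) is less than $\kappa/2$. ∎

## Appendix B: The lower bound

Auxiliary symbols are defined afresh here. Constants may depend on $M$ and on an integer $r$, which will be determined by $\eta$. Limits are taken as $\kappa\to0$, uniformly in the other parameters.

### B.1 One random jump imitates an arbitrary small shift

Let $L\ge 1$ be an integer, $0<\vartheta\le1/(2r^2)$ and $\alpha=\sqrt{\vartheta/L}$. Put $u_\tau=1_{(\tau,2L]}\in\mathbb R^{2L}$.

A *mark* is either *idle*, with profile $\xi=0$, or *busy*. A busy mark is a pair $(\tau,i)\in\{0,\dots,L\}\times\{0,\dots,r\}$, with profile $\xi=i\alpha u_\tau$. Under $\pi_0$, a mark is busy with probability $\vartheta$ and is then uniform.

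**Lemma 5** *Let $h\in\mathbb R^{2L}$ vanish after coordinate $L$, with $\|h\|_\infty\le c(\vartheta/L)^{3/2}$. There is a law $\pi_h$ on marks, with busy probability $\vartheta$, such that for an independent $Z\sim N(0,I_{2L})$ the vectors*
$$V=\xi+h+Z\quad(\text{mark}\sim\pi_0),\qquad V'=\xi+h1_{\{\rm busy\}}+Z\quad(\text{mark}\sim\pi_h)$$
*satisfy $\mathrm{KL}(V'\,\|\,V)\le C(\|h\|^4+\vartheta^{r+1})$.*

**Proof.** Solve the Vandermonde system $\sum_{i=0}^r\omega_ii^q=1_{\{q=1\}}$, $q=0,\dots,r$. Put $h_0=0$ and $D_\tau=h_{\tau+1}-h_\tau$, so that $h=\sum_{\tau=0}^LD_\tau u_\tau$. Define
$$\pi_h(\tau,i)=\frac{\vartheta}{(L+1)(r+1)}+(1-\vartheta)\frac{\omega_iD_\tau}{\alpha}.$$
These numbers are non-negative because $|D_\tau|/\alpha\le2c\vartheta/L$. They sum to $\vartheta$ because $\sum_i\omega_i=0$.

Let $\phi_\theta(z)=\exp(\langle\theta,z\rangle-\|\theta\|^2/2)$. Let $f$ and $f'$ be the densities of $V-h$ and $V'-h$ relative to $N(0,I)$. Then $f\ge1-\vartheta\ge\frac12$, and
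$$\frac{f'-f}{1-\vartheta}=\phi_{-h}-1+\sum_\tau\frac{D_\tau}\alpha\sum_i\omega_i\phi_{i\alpha u_\tau}.$$

The Hermite component of degree $q$ of $\phi_\theta$ is homogeneous of degree $q$ in $\theta$, and has norm $\|\theta\|^q/\sqrt{q!}$ in $L^2(N(0,I))$. In the double sum, degrees $0,2,\dots,r$ vanish. Degree one equals $\langle h,z\rangle$, which cancels degree one of $\phi_{-h}$.

We have $\|h\|\le1$, $\|i\alpha u_\tau\|\le r\sqrt{2\vartheta}\le1$ and $\sum_\tau|D_\tau|/\alpha\le C$. So the remaining terms have $L^2$ norm at most $C(\|h\|^2+\vartheta^{(r+1)/2})$. Finally, $\mathrm{KL}\le\chi^2\le2\|f'-f\|_{L^2}^2$. ∎

### B.2 Gram matrices reveal little about the end of a chain

**Lemma 6** *Let $m\le k/4$. Let $F_0$ be a fixed $m\times k$ matrix with singular values in $[c\sqrt k,C\sqrt k]$, and let $F_1,\dots,F_r$ be independent standard Gaussian $m\times k$ matrices. Put $\mathcal G=(F_iF_i',F_iF_{i-1}')_{i=1}^r$, and let $\epsilon\sim N(0,I_m)$ be independent of these matrices. On a $\mathcal G$-measurable event of probability at least $1-Ce^{-cm}$, every $d$ with $\|d\|\le c$ satisfies*
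$$\mathrm{KL}\big(\mathrm{Law}(F_rd+\epsilon\mid\mathcal G)\,\big\|\,N(0,I_m)\big)\le C\big(k\|d\|^2(m/k)^r+m\|d\|^4\big).$$

**Proof.** Write $F_i=A_iF_{i-1}+E_i$, where $A_i=F_iF_{i-1}'(F_{i-1}F_{i-1}')^{-1}$ is $\mathcal G$-measurable. Given $F_{i-1}$, the matrix $A_i(F_{i-1}F_{i-1}')^{1/2}$ is standard Gaussian of size $m\times m$. So, with the stated probability, all $F_i$ have singular values of order $\sqrt k$ and $\|A_i\|\le C\sqrt{m/k}$. On this event,
$$U:=F_rd=\mu+\sum_{i=1}^rA_r\cdots A_{i+1}E_id,\qquad \mu=A_r\cdots A_1F_0d,$$
and $\|\mu\|^2\le Ck\|d\|^2(m/k)^r$.

Multiply $F_i,\dots,F_r$ on the right by an orthogonal matrix that fixes the row space of $F_{i-1}$ pointwise. This preserves both $\mathcal G$ and the law of these matrices given $F_1,\dots,F_{i-1}$. Hence, given $(\mathcal G,F_1,\dots,F_{i-1})$, the vector $E_i'x$ is rotationally invariant in a space of dimension $k-m$. Its norm is at most $C\sqrt k\|x\|$.

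A uniform unit vector $S$ in dimension $D$ satisfies $\mathbb Ee^{\langle S,y\rangle}\le e^{\|y\|^2/(2D)}$. Applying this for $i=r,\dots,1$ in turn gives
$$\mathbb E\big[e^{\langle x,U\rangle}\mid\mathcal G\big]\le e^{\langle x,\mu\rangle+v\|x\|^2/2},\qquad v=C\|d\|^2\le\tfrac12.\tag{9}$$

Condition on $\mathcal G$. Let $\tilde U$ be an independent copy of $U$, and let $Z\sim N(0,I_m)$ be independent of both. Using (9) twice,
$$\begin{aligned}1+\chi^2=\mathbb Ee^{\langle U,\tilde U\rangle}&\le\mathbb Ee^{\langle U,\mu\rangle+v\|U\|^2/2}=\mathbb Ee^{\langle U,\mu+\sqrt vZ\rangle}\\&\le e^{(1+v)\|\mu\|^2}\,\mathbb Ee^{\sqrt v\langle\mu,Z\rangle+v^2\|Z\|^2}\le e^{2\|\mu\|^2+2mv^2}.\end{aligned}$$
The claim follows from $\mathrm{KL}\le\log(1+\chi^2)$. ∎

### B.3 Proof of Theorem 2(a)

We construct two mixtures of admissible models. In one, $\beta_1\equiv0$. In the other, $\beta_1=\kappa$ on an interval containing $(\Delta,2\Delta]$. The pair $(1,\Delta+\lceil\Delta/2\rceil)$ is interior in both, so it suffices to bound their total variation distance by $1/3$.

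If $\Delta\le\kappa^{-2}/10$, take $\Sigma_t=I$ and compare $\beta=0$ with $\beta=\kappa e_11_{(\Delta,2\Delta]}$. The divergence is $\Delta\kappa^2/2\le1/20$, and Pinsker's inequality applies.

Assume from now on that $\kappa^{-2}/10<\Delta\le s\kappa^{-2/3+\eta}$. Set
$$\vartheta=\kappa^{\eta/4},\qquad r=\lceil24/\eta\rceil,\qquad L=\lceil\vartheta^2\kappa^{-2/3}\rceil,\qquad m=\lceil\Delta/L\rceil,\qquad\sigma=\frac1{3\sqrt{Ms}}.$$
For small $\kappa$,
$$\vartheta^r\le\kappa^6,\qquad L\le2\vartheta^2\kappa^{-2/3},\qquad\kappa^{-4/3}/20\le m\le2\vartheta^2s,\qquad\Delta\le mL\le2\Delta.\tag{10}$$

Cut $(\Delta,\Delta+2mL]$ into *slots* $b=1,\dots,2L$ of length $m$. Take disjoint groups of covariates $G_0,\dots,G_r$ with $1\in G_0$ and sizes $k_g=r^g\lfloor s/(2r^r)\rfloor$. Each $k_g$ is of order $s$, and their sum is at most $s$. Design entries outside these groups or outside the slots are independent standard Gaussians.

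**Step 1: the design.** The construction is independent across slots. In a slot, let $X^g$ denote the $m\times k_g$ design of group $g$, and let $X^0$ be standard Gaussian.

At stage $g\ge1$, put $F_0=X^{g-1}$. Draw fresh standard Gaussian matrices $F_1,\dots,F_r$ of the same shape, and fresh Haar orthogonal matrices $O_1,\dots,O_r$. Set
$$X^g=\big[(F_1+\rho F_0)O_1,\ \dots,\ (F_r+\rho F_{r-1})O_r\big],$$
where $\rho\in(0,1)$ solves $(1+\rho)^2/(1-\rho)^2=M$.

Given the rotations, a row $x$ of $(X^0,\dots,X^r)$ is a linear function of a standard Gaussian vector $f$ of the same dimension. Here $f$ consists of the corresponding rows of $X^0$ and of all the fresh $F_i$. Undoing the rotation in each block of $x$ preserves its norm and gives a vector within $\rho(\|f\|+\|x\|)$ of $f$. Hence $M^{-1/2}\le\|x\|/\|f\|\le M^{1/2}$. So, given the rotations, the rows are independent Gaussians satisfying A1.

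With probability $1-o(1)$, in all slots, each $X^g$ has singular values in $[c\sqrt s,1/\sigma]$. For $d\in\mathbb R^{k_{g-1}}$ define
$$\Psi^gd=\big(-(-\rho)^{-i}O_i'd\big)_{i=1}^r\in\mathbb R^{k_g}.$$
The map $\Psi^g$ depends only on the rotations, and a telescoping sum gives
$$X^g\Psi^gd=X^{g-1}d-(-\rho)^{-r}F_rd.\tag{11}$$
From now on a subscript $b$ indicates the slot.

**Step 2: the coefficients.** Each $j\in G_1\cup\dots\cup G_r$ receives a mark with profile $\xi_j$. Its coefficient is $\kappa+\sigma\xi_j(b)$ on slot $b$, and $\kappa$ outside the slots. All remaining coefficients are zero, except possibly $\beta_1$, which is either zero or $\kappa1_{(\Delta,\Delta+mL]}$.

Every such trajectory satisfies A3, by (10) and $n\ge6\Delta$. It satisfies A2 because $\|\beta(t)\|\le\sqrt s(\kappa+\sigma r\alpha)\le1+o(1)$.

We draw *tilted* marks group by group. Start from $d^0(b)=\kappa e_11_{\{b\le L\}}$. For $g=1,\dots,r$, do the following.

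- Put $h^g(b)=\Psi_b^gd^{g-1}(b)$. For $j\in G_g$, let $h_j\in\mathbb R^{2L}$ collect the $j$th coordinates of these vectors.
- Draw the marks in $G_g$ independently from $\pi_{h_j/\sigma}$. If $h_j/\sigma$ violates the hypothesis of Lemma 5, use $\pi_0$ for that $j$.
- Let $d^g(b)$ be $h^g(b)$ with the idle coordinates set to zero.

The vector $d^g$ is the part of the signal that group $g$ passes on. The marks depend on the rotations but not on the Gaussian matrices. Given rotations and marks, we therefore have a model of the form (1).

Each vector $O_i'd^{g-1}(b)$ is uniform on a sphere of dimension of order $s$. Each group has at most $2\vartheta s$ busy marks with probability $1-o(1)$. So, with probability $1-o(1)$, for all $g$ and $b$,
$$\|h^g(b)\|_\infty\le\frac{\log(1/\kappa)}{\sqrt s}\|d^{g-1}(b)\|,\qquad\|d^g(b)\|^2\le\kappa^2\vartheta^{g/2}.\tag{12}$$
The second bound follows from the first by induction, since $2\vartheta\log^2(1/\kappa)\le\sqrt\vartheta$.

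On this event $\|h_j/\sigma\|_\infty\le C\kappa\log(1/\kappa)$, whereas $(\vartheta/L)^{3/2}\ge c\kappa\vartheta^{-3/2}$ by (10). The hypothesis of Lemma 5 thus holds for every $j$.

**Step 3: intermediate laws.** Let $\beta^{[g]}$ be the trajectory with $\beta_1\equiv0$, tilted marks in groups $1,\dots,g$, and independent $\pi_0$ marks in later groups. Define laws of the data $(X,Y)$ by the following responses on slot $b$:
$$\begin{aligned}P_g:&\quad Y_b=X_b\beta^{[g]}(b)+X_b^gd^g(b)+\epsilon_b,&&0\le g\le r,\\ \tilde P_g:&\quad Y_b=X_b\beta^{[g-1]}(b)+X_b^gh^g(b)+\epsilon_b,&&1\le g\le r,\\ P_*:&\quad Y_b=X_b\beta^{[r]}(b)+\epsilon_b.\end{aligned}$$
Outside the slots all these laws agree. The law $P_0$ is a mixture of admissible models with $\beta_1=\kappa1_{(\Delta,\Delta+mL]}$. The law $P_*$ is a mixture of admissible models with $\beta_1\equiv0$.

We show that consecutive laws in the list $P_0,\tilde P_1,P_1,\dots,\tilde P_r,P_r,P_*$ are at total variation distance $o(1)$. In each comparison we condition on variables that have the same law on both sides, discard exceptional events of probability $o(1)$, and use Pinsker's inequality.

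**Step 4: $P_{g-1}$ and $\tilde P_g$.** By (11), the responses differ by $(-\rho)^{-r}F_rd^{g-1}(b)$, where $F_r$ belongs to stage $g$ of slot $b$. Condition on the whole design, the rotations of earlier stages, the marks of $\beta^{[g-1]}$, and the Gram matrices $\mathcal G$ of stage $g$ in every slot. This fixes $d^{g-1}$.

The rotations of stage $g$ are not conditioned on. After averaging over them, the law of $X^g$ given $F_0,\dots,F_r$ depends only on the matrices $(F_i+\rho F_{i-1})(F_i+\rho F_{i-1})'$, which are functions of $(F_0,\mathcal G)$. Later groups are generated from $X^g$ and fresh randomness. Earlier groups, earlier rotations and the marks of $\beta^{[g-1]}$ are independent of the fresh variables of stage $g$.

The matrices $F_r$ in different slots are therefore conditionally independent, each with its law given $(F_0,\mathcal G)$. Only $L$ slots have $d^{g-1}(b)\ne0$. By Lemma 6, (10) and (12), the conditional divergence is at most
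$$CL\big(s\kappa^2\vartheta^{2r}+m\kappa^4\big)\le C\big(L\kappa^{12}+\Delta\kappa^4\big)=o(1),$$
because $\Delta\le\kappa^{-8/3}$.

**Step 5: $\tilde P_g$ and $P_g$.** Condition on the design, all rotations, and the marks outside $G_g$. This fixes $h^g$, and the marks in $G_g$ remain independent. Since $\sigma\|X_b^g\|\le1$, we may write
$$\epsilon_b=\sigma X_b^gZ(b)+\epsilon_b',$$
with independent $Z(b)\sim N(0,I_{k_g})$ and $\epsilon_b'\sim N(0,I_m-\sigma^2X_b^gX_b^{g\prime})$.

The responses are now the same randomized function of independent vectors in $\mathbb R^{2L}$, one for each $j\in G_g$. Under $\tilde P_g$ these vectors are $\xi_j+h_j/\sigma+Z_j$, with marks from $\pi_0$. Under $P_g$ they are $\xi_j+(h_j/\sigma)1_{\{j\text{ busy}\}}+Z_j$, with tilted marks. By data processing and Lemma 5, the conditional divergence is at most
$$Cs\big(L^2\kappa^4\log^4(1/\kappa)+\vartheta^{r+1}\big)\le C\kappa^{2/3}\log^4(1/\kappa)=o(1).$$

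**Step 6: $P_r$ and $P_*$.** Condition on everything but the noise. By (10) and (12), the divergence is
$$\tfrac12\sum_b\|X_b^rd^r(b)\|^2\le CLs\kappa^5=o(1).$$

There are $2r+1$ comparisons and $r$ is fixed. Hence $\mathrm{TV}(P_0,P_*)=o(1)$. ∎

### B.4 Proof of Theorem 2(b)

If $\Delta\le\kappa^{-2}/10$, the two models at the start of B.3 have conditional divergence $\frac{\kappa^2}2\sum_{\Delta<t\le2\Delta}X_{t1}^2$. This is at most $2/9$ with probability $1-o(1)$, which suffices by Pinsker's inequality.

Otherwise repeat B.3 with a standard Gaussian design and
$$\Psi^g=X^{g\prime}(X^gX^{g\prime})^{-1}X^{g-1}.$$
Now $X^g\Psi^gd=X^{g-1}d$, so $P_{g-1}=\tilde P_g$ and Step 4 is not needed.

The matrix $X_b^g$ is rotationally invariant and independent of $X_b^{g-1}d^{g-1}(b)$. Hence $h^g(b)$ is rotationally invariant. Also $\|\Psi_b^g\|\le C$ for all $g$ and $b$, with probability $1-o(1)$. So (12) holds again.

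Steps 5 and 6 condition on the design and are unchanged. Thus $\mathrm{TV}(P_0,P_*)=o(1)$. The two laws share the marginal of $X$, so their conditional distance given $X$ tends to zero in probability. Given $X$, each is a mixture over trajectories satisfying A2–A3. ∎

### B.5 Proof of Corollary 1

Put $Y_t=Z_{t,u}$, and let $X_t$ collect the other coordinates. Then (1) holds with $\beta_j(t)=-(\Theta_t)_{uj}$, and A1–A3 are satisfied. Theorem 1 gives the first claim.

Conversely, in a model (1) the vector $(Y_t,X_t)$ has precision matrix
$$\Theta_t=T_t'\begin{pmatrix}1&0\\0&\Sigma_t^{-1}\end{pmatrix}T_t,\qquad T_t=\begin{pmatrix}1&-\beta(t)'\\0&I\end{pmatrix}.$$
For the models of Theorem 2(a) with $M=2$, both $\|T_t\|$ and $\|T_t^{-1}\|$ are at most $3$. The eigenvalues of $\Theta_t$ therefore lie in $[1/18,18]$. In those models all but at most $s+1$ nodes are isolated, so every degree is at most $s$. ∎
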